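# On the number of waves needed to determine within-person factor dimension under causal effects

Claude

*Autonomous unpublished manuscript*

**Summary.** One-wave factor analysis can mistake several causally related factors for a single factor. We find the exact number of waves needed to identify whether at most $m$ factors vary within persons, with $p>m\ge1$ items and unrestricted causal effects. The factors evolve in continuous time, the dates of the waves may be varied freely, and moments are finite. The responses, which may be binary, are independent across items and waves given the latent history. If true scores are continuous in probability and linear in the factors, with person-specific loadings, then $2m+2$ waves are necessary and sufficient. If the factors follow a continuous Itô process, and dimension is the rank of the shocks that reach the items, then true scores may be smooth, nonlinear, person-specific functions of the factors, and the number is $\max(4,m+2)$. In both models, unidimensionality requires exactly four waves. In the second, an explicit four-wave moment characterizes it. Conditions are also given under which the waves need not be close together.

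*Keywords*: Causal effect; factor analysis; identification; item response theory; panel data; unidimensionality

## 1. Introduction

Evidence that a scale measures one thing usually comes from a factor analysis of a single wave of data. VanderWeele and Batty (2023) showed that this evidence is weak: when two factors cause one another and their shocks decay, the indicators can converge to a one-factor model. They suggested that two waves might resolve the difficulty under linearity, normality and time-invariant loadings, and left open when repeated measurement identifies the factor structure.

Those assumptions are themselves doubtful for most scales. Items have few response categories, and people may differ both in their causal dynamics and in how they read an item. Such differences are nearly invisible in a cross-section (Kelderman and Molenaar, 2007), and the structure found between persons need not hold within any of them (Molenaar, 2004). How many waves are needed when these assumptions are dropped?

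Existing answers of comparable generality rely on long tests or long series. Monotone unidimensionality has testable consequences at one wave (Holland and Rosenbaum, 1986), but its characterization uses infinitely many items (Junker and Ellis, 1997). Within-person factor analysis follows each person over many occasions (Cattell *et al*., 1947; Adolf *et al*., 2014). The closest mathematical work estimates the number of Brownian motions driving one path, as the number of observations of that path tends to infinity (Jacod *et al*., 2008; Jacod and Podolskij, 2013; Fissler and Podolskij, 2017). Chakraborty and Panaretos (2022) test a rank from a fixed noisy grid, but it is the rank of one covariance operator for the whole population.

We show that a small, fixed number of waves per person suffices, even with a few binary items, provided that the dates can vary and that response errors are conditionally independent. We determine this number exactly in two continuous-time models, one with linear loadings and one with Brownian shocks.

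## 2. Factor Analysis with Person-Specific Loadings

Draw a person at random, and let $X^t=(X_1^t,\ldots,X_p^t)'$, $t\ge0$, be that person's true scores on $p$ items. A *schedule* is a finite set of distinct interview times, chosen independently of the person. We assume throughout that, on any schedule, the responses $Y_i^t$ have finite moments and, given the person and the entire latent history, are independent with means $X_i^t$. Hence, for every set $\mathcal A$ of item–wave pairs,

$$E\prod_{(i,t)\in\mathcal A}Y_i^t=E\prod_{(i,t)\in\mathcal A}X_i^t. \tag{1}$$

For binary items, these products determine the joint distribution of the responses.

Two populations are *$T$-wave equivalent* if their responses have the same joint distribution on every schedule of $T$ times. Each model below assigns a dimension to each person. The dimension of a population is the largest value that has positive probability. We say that $T$ waves *decide the $m$-factor hypothesis* in a model if no population of dimension at most $m$ is $T$-wave equivalent to one of larger dimension. This requires that the data can confirm the hypothesis as well as refute it.

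In the *linear model*,

$$X^t=\mu+\Lambda\eta^t,$$

where $\mu$, $\Lambda$ and the law of the factor process $\eta^t$ may all depend on the person. We require only that $X^t$ be continuous in probability, with moments of each order bounded on bounded time intervals. The causal effects among the factors may be nonlinear and depend on the whole past, and the factors may jump. A person's dimension is that of the affine span of the vectors $X^t$ at rational times. It is the least number of factors with which that person's scores can be written in the form above.

**Theorem 1** *Let $1\le m<p$. In the linear model, $2m+2$ waves decide the $m$-factor hypothesis, and fewer do not. Indeed, for every $m'$ with $m<m'\le p$, there are two stationary, $(2m+1)$-wave equivalent populations with binary items, such that everyone in the first has dimension $m$ and everyone in the second has dimension $m'$.*

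**Proof**. Put $d=m+1$. A population has dimension at most $m$ if and only if

$$E\left[\left\{\det\left(X_i^{s_a}-X_i^{s_0}\right)_{i\in I,\ 1\le a\le d}\right\}^2\right]=0$$

for every set $I$ of $d$ items and all rational $s_0,\ldots,s_d$. The left side is a linear combination of moments $E\prod_{k=1}^{2d}X_{i_k}^{r_k}$. Each is continuous in $(r_1,\ldots,r_{2d})$ and is given by (1) when these times are distinct. Thus $2d$ waves suffice.

For the converse, give each person a $p\times(m'+1)$ matrix $x$ with entries in $(-\frac12,\frac12)$. Let $J^t$ be a stationary irreducible Markov chain on its column indices, independent of $x$, and put $X_i^t=\frac12+x_{iJ^t}$. The person's dimension is the affine dimension of the columns of $x$.

Define the *cost* of a monomial $\prod_{i,k}x_{ik}^{\alpha_{ik}}$ to be $\sum_k\max_i\alpha_{ik}$. Given the chain, a product in (1) expands into monomials in which $\alpha_{ik}$ is at most the number of waves with $J^t=k$. With $2m+1$ waves, these monomials have cost at most $2m+1$. Let $\Phi(x)$ be the vector of all nonconstant monomials of such cost. It is enough to find two finitely supported laws for $x$, of affine dimensions $m$ and $m'$, with the same $E\Phi(x)$. We may ignore the bound on the entries, since rescaling both laws by a common factor preserves the equality.

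Let $K$ be the convex hull of all vectors $\Phi(x)$. Let $K_0$ and $K_1$ be the hulls obtained from matrices of affine dimension exactly $m$ and exactly $m'$. Distinct monomials are linearly independent, so $K$ has nonempty interior. The convex set $K_1$ is dense in $K$ and therefore contains this interior. It remains to show that $K_0$ meets the interior.

If it does not, a separating hyperplane gives a nonzero polynomial $P(x)$, with monomials of cost at most $2m+1$, which is nonnegative everywhere and zero on matrices of affine dimension $m$. By continuity, $P$ vanishes on every matrix with at most $m$ nonzero columns.

Take a monomial of $P$ whose exponent vector is a vertex of the convex hull of all its exponent vectors. For suitable weights $w_{ik}$, this monomial dominates $P$ along $x_{ik}=\pm R^{w_{ik}}$ as $R\to\infty$. Since $P\ge0$ for every choice of signs, all its exponents are even. Each column that it involves then costs at least 2, so it involves at most $m$ columns. Setting the other columns to zero leaves a nonzero polynomial, which is a contradiction. ∎

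The use of continuity to remove measurement error is familiar from functional data analysis (Yao *et al*., 2005), and the fact about even exponents is classical (Reznick, 1978). Together they locate the threshold exactly. In particular, three waves can fail to distinguish a population in which everyone has one factor from one in which everyone has as many factors as there are items.

## 3. Factor Analysis with Nonlinear Indicators

Theorem 1 counts linear dimensions, so one factor measured by curved response functions is counted as several. We now allow nonlinear measurement and assume instead that the shocks are Brownian. In the *nonlinear model*,

$$d\eta^t=b^t\,dt+\sigma^t\,dW^t,\qquad X^t=f(t,\eta^t).$$

Here $W$ is a standard vector Brownian motion for a filtration $(\mathcal F_t)$, and $b$ and $\sigma$ are progressively measurable. The drift $b^t$ carries the causal effects of the factors on one another. It may depend on the person, the past and unmeasured variables. The response function $f$ is person-specific, that is, $\mathcal F_0$-measurable. It is once continuously differentiable in time and twice in $\eta$. By Itô's formula,

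$$dX^t=D^t\,dt+L^t\,dW^t,\qquad L^t=\frac{\partial f}{\partial\eta}(t,\eta^t)\,\sigma^t,$$

for some drift $D^t$. We assume that $X^t$, $D^t$ and $L^t$ have moments of each order bounded on bounded time intervals, and that $L^t$ is continuous in probability.

Fix a time $t$ and put $\Gamma=L^t(L^t)'$. A person's dimension at that time is the rank of $\Gamma$, the instantaneous version of the Brownian dimension of Jacod *et al*. (2008). It equals the number of factors whenever $\sigma^t(\sigma^t)'$ is nonsingular and $\partial f/\partial\eta$ has full column rank. Write $e_d$ for the sum of the $d\times d$ principal minors of a matrix. Following those authors, we measure rank by these sums, and put

$$\Delta_d=E\,e_d(\Gamma).$$

Since $\Gamma$ is positive semidefinite, the population has dimension at most $m$ if and only if $\Delta_{m+1}=0$.

Without measurement error, $\Delta_d$ could be recovered from squared determinants of $d$ successive changes. These contain squares of responses, to which (1) does not apply. We shall recover $\Delta_d$ without using any squares.

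Fix $g_1,\ldots,g_n>0$, let $G=\operatorname{diag}(g_1,\ldots,g_n)$, and consider the schedules of $n+1$ waves

$$t_0=t,\qquad t_a=t_{a-1}+hg_a\quad(a=1,\ldots,n),\qquad h>0. \tag{2}$$

For responses $y_0,\ldots,y_n$ to one item, let $z_a=y_a-y_{a-1}$. For symmetric $A$, the form $z'Az$ contains none of the terms $y_a^2$ precisely when

$$A_{11}=A_{nn}=0,\qquad 2A_{a,a+1}=A_{aa}+A_{a+1,a+1}\quad(1\le a<n).$$

Let $\mathcal U_n$ be the space of such matrices. Written in terms of $y$, they are the U-centred matrices of Székely and Rizzo (2014). For a partition $\rho=(\rho_1,\ldots,\rho_\ell)$ of $d$, with $\ell=\ell(\rho)$ parts, put $\tau_\rho(A)=\prod_j\operatorname{tr}\{(AG)^{\rho_j}\}$.

**Lemma** *If $n\ge3$ and $1\le d\le n$, the functions $\tau_\rho$, as $\rho$ ranges over the partitions of $d$, are linearly independent on $\mathcal U_n$.*

**Proof**. Abbreviate $e_k(AG)$ to $e_k$. By Newton's identities, it is equivalent to prove that the products $\prod_je_{\rho_j}$ are linearly independent. For $n=3$ and $n=4$, respectively, consider the matrices

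$$\begin{pmatrix}0&b&x\\ b&2b&b\\ x&b&0\end{pmatrix},\qquad
\begin{pmatrix}0&b&x&0\\ b&2b&b+c&y\\ x&b+c&2c&c\\ 0&y&c&0\end{pmatrix}.$$

For $n=3$ we have

$$e_1=2g_2b,\qquad e_2=-g_2(g_1+g_3)b^2-g_1g_3x^2,\qquad e_3=2g_1g_2g_3\,xb(b-x).$$

In each of the lists $(e_1)$, $(e_1^2,e_2)$ and $(e_1^3,e_1e_2,e_3)$, every member contains a monomial absent from the earlier members. This settles $n=3$.

For $n\ge4$ we prove the stronger statement that $e_1,\ldots,e_n$ are algebraically independent. Let $n=4$. At $b=c=0$, the symmetric matrix $G^{1/2}AG^{1/2}$ has eigenvalues $\pm x\sqrt{g_1g_3}$ and $\pm y\sqrt{g_2g_4}$, with eigenvectors $(1,0,\pm1,0)'$ and $(0,1,0,\pm1)'$. Choose $x$ and $y$ so that the eigenvalues are distinct. Their differentials are then

$$g_3\,dc\pm\sqrt{g_1g_3}\,dx,\qquad g_2\,db\pm\sqrt{g_2g_4}\,dy,$$

which are linearly independent. The eigenvalues therefore fill an open subset of $\mathbb R^4$, and so do $(e_1,\ldots,e_4)$.

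Suppose the statement holds for some $n\ge4$. For $A\in\mathcal U_n$ and $v\in\mathbb R^n$ with $v_n=0$,

$$\begin{pmatrix}A&v\\ v'&0\end{pmatrix}\in\mathcal U_{n+1}.$$

By the inductive hypothesis we can take $A$ nonsingular, and the determinant is then $-\det(A)\,v'A^{-1}v$. A nondegenerate quadratic form cannot vanish on a subspace of dimension $n-1>n/2$. Hence $e_{n+1}$ is not identically zero on $\mathcal U_{n+1}$. Given a nonzero polynomial relation among $e_1,\ldots,e_{n+1}$, we may therefore cancel any power of $e_{n+1}$ that divides it. Setting $v=0$ then gives a nonzero relation among $e_1,\ldots,e_n$ on $\mathcal U_n$, contrary to the hypothesis. ∎

**Theorem 2** *Let $n\ge3$ and $1\le d\le\min(n,p)$. There is a polynomial $S_d$ in the responses on schedule (2), with coefficients depending only on $p$, $d$ and $G$, such that for every population in the nonlinear model*

$$\lim_{h\downarrow0}h^{-d}\,ES_d=\Delta_d.$$

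**Proof**. Let $Z$ be an $n\times p$ matrix with independent rows distributed as $N(0,g_a\Gamma)$, with $\Gamma$ for the moment fixed, and let $Z_i$ be its columns. For small $U=\operatorname{diag}(u_1,\ldots,u_p)$,

$$\log E\exp\Big(\sum_iu_iZ_i'AZ_i\Big)=-\tfrac12\log\det(I-2\,U\Gamma\otimes AG)=\sum_{k\ge1}\frac{2^{k-1}}{k}\operatorname{tr}\{(U\Gamma)^k\}\operatorname{tr}\{(AG)^k\}.$$

The coefficient of a product of $k$ distinct $u_i$ in $\operatorname{tr}\{(U\Gamma)^k\}/k$ is the sum of $\prod_i\Gamma_{i\pi(i)}$ over the $k$-cycles $\pi$ on those indices. Passing from cumulants to moments gives the standard formula (cf. Magnus, 1978)

$$E\prod_{i\in I}Z_i'AZ_i=\sum_\pi2^{\,d-\ell(\pi)}\,\tau_\pi(A)\prod_{i\in I}\Gamma_{i\pi(i)}. \tag{3}$$

Here $|I|=d$, the sum is over permutations of $I$, and $\ell$ and $\tau$ are evaluated at the cycle type of $\pi$.

By the Lemma, there are finitely many $A_j\in\mathcal U_n$ and real $c_j$ with

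$$\sum_jc_j\tau_\rho(A_j)=(-1/2)^{d-\ell(\rho)}$$

for every partition $\rho$ of $d$. Since $(-1)^{d-\ell(\pi)}$ is the sign of $\pi$, the polynomial

$$P(Z)=\sum_{|I|=d}\ \sum_jc_j\prod_{i\in I}Z_i'A_jZ_i$$

has expectation $e_d(\Gamma)$ by (3).

Let $S_d$ be $P$ evaluated at the observed changes $Y_i^{t_a}-Y_i^{t_{a-1}}$. Because $A_j\in\mathcal U_n$, no monomial of $S_d$ contains the same response twice. By (1) and homogeneity, $h^{-d}ES_d=EP(Z^h)$, where $Z^h$ has rows $h^{-1/2}(X^{t_a}-X^{t_{a-1}})'$. Let $\tilde Z^h$ have rows $h^{-1/2}\{L^t(W^{t_a}-W^{t_{a-1}})\}'$. Given $\mathcal F_t$, it is distributed as $Z$, so $EP(\tilde Z^h)=\Delta_d$. For $h\le1$, the Minkowski and Burkholder–Davis–Gundy inequalities give, in the $L^{2d}$ norm,

$$\|Z^h-\tilde Z^h\|_{2d}\le C\Big(h^{1/2}+\sup_{t\le s\le t_n}\|L^s-L^t\|_{2d}\Big). \tag{4}$$

The right side tends to zero. Since $P$ has degree $2d$, Hölder's inequality bounds $|EP(Z^h)-\Delta_d|$ by a constant multiple of it. ∎

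Thus $T\ge4$ waves determine the smaller of the dimension and $T-1$, and the causal effects never have to be estimated. For unidimensionality, the polynomial has a simple form. With four waves at times $t,t+h,t+2h,t+3h$, put

$$Q_i=(Y_i^{t+2h}-Y_i^{t+h})(Y_i^{t+3h}-Y_i^{t}),\qquad R_i=(Y_i^{t+h}-Y_i^{t})(Y_i^{t+3h}-Y_i^{t+2h}).$$

**Corollary 1** *In the nonlinear model, for $i\ne j$,*

$$\lim_{h\downarrow0}h^{-2}E(Q_iQ_j-5R_iR_j)=E(\Gamma_{ii}\Gamma_{jj}-\Gamma_{ij}^2)\ \ge\ 0. \tag{5}$$

*The population has dimension at most one if and only if this limit is zero for every pair of items.*

**Proof**. The forms $Q=z_2(z_1+z_2+z_3)$ and $R=z_1z_3$ have matrices in $\mathcal U_3$, with $(\operatorname{tr}A,\operatorname{tr}A^2)$ equal to $(1,2)$ and $(0,\frac12)$. By (1), (3) and (4),

$$h^{-2}EQ_iQ_j\to E(\Gamma_{ii}\Gamma_{jj}+4\Gamma_{ij}^2),\qquad h^{-2}ER_iR_j\to E\Gamma_{ij}^2.$$

This gives (5), and the sum of (5) over $i<j$ is $\Delta_2$. ∎

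The proof of Theorem 2 also yields an estimator. Suppose that the responses are bounded and that $\|L^s-L^t\|_k=O(|s-t|^{1/2})$ for each $k$. Observe $N$ independent persons at $T\ge4$ waves with $h=N^{-1/(2T)}$. For $d\le\min(T-1,p)$, the sample mean of $h^{-d}S_d$ has bias $O(h^{1/2})$ by (4), and standard deviation $O(h)$. Take the largest $d$ for which this mean exceeds $h^{1/4}$, or zero if there is none. This is consistent for the smaller of the dimension and $T-1$.

## 4. Indeterminacy with Fewer Waves

We now show that no procedure can use fewer waves than Theorem 2. The populations constructed for this purpose must agree exactly, and on all schedules at once.

**Theorem 3** *Let $1\le m<m'\le p$. The nonlinear model contains two populations, of dimensions $m$ and $m'$ at every time, whose true scores lie in $[\frac14,\frac34]$ and have the same joint distribution at any $m+1$ times. They are therefore $(m+1)$-wave equivalent with binary responses, with independent standard normal errors, or with no error at all.*

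**Proof**. Write $q=m'$. Give each person a $q\times r$ matrix $\Lambda$, where $r$ may depend on the person. Independently, let $\theta$ be uniform on $[0,2\pi)^q$ and let $\eta^t$ be a standard Brownian motion in $\mathbb R^r$. Put

$$X_i^t=\tfrac12+\tfrac14\cos\{\theta_i+(\Lambda\eta^t)_i\}\quad(i\le q),\qquad X_i^t=X_1^t\quad(i>q).$$

At each time, the person's dimension is almost surely the rank of $\Lambda$.

Consider times $t_0<\cdots<t_m$. Modulo $2\pi$, the vector $\theta+\Lambda\eta^{t_0}$ is uniform and independent of $(\Lambda,\eta)$. The law of the true scores is thus determined by that of the $m$ increments $\Lambda(\eta^{t_a}-\eta^{t_{a-1}})$. Their characteristic function at $(u_1,\ldots,u_m)$ is

$$E\exp\{-\tfrac12\operatorname{tr}(\Lambda'C\Lambda)\},\qquad C=\sum_{a=1}^m(t_a-t_{a-1})u_au_a'. \tag{6}$$

The matrix $C$ lies in $\mathcal R=\{MM':M\in\mathbb R^{q\times m}\}$, so we need only match (6) on $\mathcal R$.

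Let $\mathcal N_r$ be the law of a $q\times r$ matrix of independent standard normal entries. Put $V=(I+C)^{-1}$ and $H=I-V$, so that $H\in\mathcal R$. For any polynomial $w$,

$$\int w(\Lambda)\,e^{-\operatorname{tr}(\Lambda'C\Lambda)/2}\,d\mathcal N_r=\det(V)^{r/2}\,E_Vw, \tag{7}$$

where under $E_V$ the columns of $\Lambda$ are independent $N(0,V)$.

We claim that, with $r=m$, every polynomial in $H$ equals $E_Vw$ for some polynomial $w$, for all $C\in\mathcal R$. A homogeneous polynomial of degree $k$ can be written $\langle\Theta,H^{\otimes k}\rangle$. Projecting $\Theta$ orthogonally onto the span of $\{R^{\otimes k}:R\in\mathcal R\}$ does not change its values on $\mathcal R$. It is therefore enough to treat $\{\operatorname{tr}(MM'H)\}^k$ with $\operatorname{tr}(MM')=1$. Under $E_V$, the variable $\operatorname{tr}(M'\Lambda)$ is normal with mean zero and variance $1-\operatorname{tr}(MM'H)$. The Hermite polynomials, defined by $e^{sx-s^2/2}=\sum_j\mathrm{He}_j(x)s^j/j!$, then satisfy

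$$E_V\,\mathrm{He}_{2k}\{\operatorname{tr}(M'\Lambda)\}=\frac{(2k)!}{2^kk!}\,\{-\operatorname{tr}(MM'H)\}^k,$$

and the claim follows.

Choose $w$ with $E_Vw=\det(I-H)^q=\det(V)^q$. By (7), the signed measure $w\mathcal N_m$ and the probability measure $\mathcal N_{m+2q}$ give the same value to (6) on $\mathcal R$. Writing $w_+$ and $w_-$ for the positive and negative parts of $w$, the same is true of the positive measures

$$w_+\mathcal N_m\qquad\text{and}\qquad w_-\mathcal N_m+\mathcal N_{m+2q}.$$

Taking $C=0$ shows that they have the same total mass. Normalize them and use them as the two laws of $\Lambda$. Both have finite moments. Under the first, $\Lambda$ has rank $m$ almost surely. Under the second, it has rank $q$ with positive probability. ∎

Theorems 2 and 3 match when $m\ge2$. For $m=1$ they leave open whether three waves suffice. The space $\mathcal U_2$ is zero, so the method of Section 3 gives nothing. In fact every method fails, even when the single factor satisfies the classical monotone model of Mokken (1971).

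**Theorem 4** *With two binary items, the nonlinear model contains two stationary, three-wave equivalent populations with the following properties. In the first, everyone has one factor, and the response functions are strictly increasing, time-invariant and the same for all persons. In the second, everyone has dimension two.*

**Proof**. Let $U^t$ be stationary Brownian motion on the unit sphere in $\mathbb R^3$, so that $dU=-U\,dt+(I-UU')\,dW$. A person of type $\vartheta=(\mu,\lambda,\nu,\kappa)$ has true scores $x(U^t)$ and $y(U^t)$, where

$$x(u)=\mu+\lambda'u,\qquad y(u)=\nu+\kappa'u.$$

Then $\det\Gamma=\{(\lambda\times\kappa)'U^t\}^2$, so the dimension is almost surely two when $\lambda$ and $\kappa$ are linearly independent. Call a type *aligned* if $\lambda=(l,0,0)'$ and $\kappa=(k,0,0)'$.

For a given type, each three-wave moment (1) has the form

$$E\{F_0(U^{t_0})F_1(U^{t_1})F_2(U^{t_2})\},\qquad F_a\in\{1,x,y,xy\}. \tag{8}$$

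This is a polynomial in $\vartheta$, separately homogeneous in $(\mu,\lambda)$ and in $(\nu,\kappa)$, of degree at most three in each. Let $\mathcal V$ be the finite-dimensional span of these polynomials over all schedules. We first show that a member of $\mathcal V$ that vanishes on all aligned types is zero.

By rescaling $x$ and $y$, we may treat each bidegree separately. By orthogonal invariance, a member of $\mathcal V$ is a polynomial in $\mu$, $\nu$, $|\lambda|^2$, $|\kappa|^2$ and $\lambda'\kappa$. If it vanishes on aligned types, it is divisible by $|\lambda|^2|\kappa|^2-(\lambda'\kappa)^2$. By symmetry, only the bidegrees $(2,2)$, $(3,2)$ and $(3,3)$ remain.

Put $x_1=\lambda'u$ and $y_1=\kappa'u$, and decompose $xy=q_0+q_1+q_2$ into spherical harmonics:

$$q_0=\mu\nu+\tfrac13\lambda'\kappa,\qquad q_1=\mu y_1+\nu x_1,\qquad q_2=x_1y_1-\tfrac13\lambda'\kappa.$$

The process is reversible, and its transition operator over a time $h$ multiplies a harmonic of degree $j$ by $e^{-j(j+1)h/2}$. Conditioning on $U^{t_1}$ therefore expresses (8) as a combination of spherical averages $\langle\phi_0\phi_1\phi_2\rangle$, where $\phi_a$ is a harmonic component of $F_a$. The coefficients depend only on the schedule. Such an average vanishes unless the degrees, in some order, are $000$, $011$, $022$, $112$ or $222$. Hence the members of $\mathcal V$ of the three bidegrees are combinations of

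$$\begin{array}{llllll}
(2,2):&\mu\nu q_0,&\mu\langle q_1y_1\rangle,&\nu\langle q_1x_1\rangle,&q_0\langle x_1y_1\rangle,&\langle q_2^2\rangle;\\
(3,2):&\mu q_0^2,&\mu\langle q_1^2\rangle,&q_0\langle q_1x_1\rangle,&\langle q_1q_2x_1\rangle,&\mu\langle q_2^2\rangle;\\
(3,3):&q_0^3,&q_0\langle q_1^2\rangle,&\langle q_1^2q_2\rangle,&q_0\langle q_2^2\rangle,&\langle q_2^3\rangle.
\end{array}$$

In the first row, $q_0^2$ and $\langle q_1^2\rangle$ are sums of listed terms, and $\langle q_2x_1y_1\rangle=\langle q_2^2\rangle$.

On aligned types, $q_0=\alpha$, $q_1=\beta u_1$ and $q_2=\gamma(u_1^2-\frac13)$, where $\alpha=\mu\nu+lk/3$, $\beta=\mu k+\nu l$ and $\gamma=lk$. The coordinate $u_1$ is uniform on $[-1,1]$, so $u_1^2-\frac13$ has second moment $4/45$ and third moment $16/945$. Up to nonzero constants, the rows become

$$\begin{array}{lllll}
\mu\nu\alpha,&\mu k\beta,&\nu l\beta,&\alpha\gamma,&\gamma^2;\\
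\mu\alpha^2,&\mu\beta^2,&l\alpha\beta,&l\beta\gamma,&\mu\gamma^2;\\
\alpha^3,&\alpha\beta^2,&\beta^2\gamma,&\alpha\gamma^2,&\gamma^3.
\end{array}$$

Each entry contains a monomial absent from all entries to its right, namely

$$\begin{array}{lllll}
\mu^2\nu^2,&\mu^2k^2,&\nu^2l^2,&\mu\nu lk,&l^2k^2;\\
\mu^3\nu^2,&\mu^3k^2,&\mu\nu^2l^2,&\nu l^3k,&\mu l^2k^2;\\
\mu^3\nu^3,&\mu^3\nu k^2,&\mu^2lk^3,&\mu\nu l^2k^2,&l^3k^3.
\end{array}$$

Each row is thus linearly independent on aligned types, which proves the assertion.

Now let $1,\Phi_1,\ldots,\Phi_N$ be a basis of $\mathcal V$, and write $\Phi=(\Phi_1,\ldots,\Phi_N)$. Take disjoint open intervals $I_0<\cdots<I_N$ in $(0,1)$. Let $O_j$ be the set of aligned types with $l,k>0$ and with both $[\mu-l,\mu+l]$ and $[\nu-k,\nu+k]$ inside $I_j$. This set is open among aligned types, so by the assertion $\Phi(O_j)$ lies in no affine hyperplane. We can therefore choose $\vartheta_j\in O_j$ successively so that the points $\Phi(\vartheta_j)$ are the vertices of a nondegenerate simplex in $\mathbb R^N$.

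The first population is the equal mixture of these types. Its value of $E\Phi$ is the centroid of the simplex. Take its factor to be $\eta^t=X_1^t$. For type $\vartheta_j$, the second score is an increasing affine function of $\eta^t$ on a compact subinterval of $I_j$, with values in $I_j$. The domains and the ranges of these pieces are disjoint and in the same order, so the pieces extend to one smooth, strictly increasing response function.

For the second population, replace $\kappa$ by $(k,\epsilon,0)'$ in every type. For small $\epsilon>0$, the true scores remain in $(0,1)$, and the perturbed simplex still contains the original centroid. Some mixture of the perturbed types thus has the same $E\Phi$, and hence the same three-wave distributions. All these types have dimension two. ∎

**Corollary 2** *Let $1\le m<p$. In the nonlinear model, $T$ waves decide the $m$-factor hypothesis if and only if $T\ge\max(4,m+2)$.*

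**Proof**. Sufficiency is Theorem 2 with $d=m+1$. Necessity follows from Theorem 3 when $m\ge2$. When $m=1$ it follows from Theorem 4, after adding $p-2$ items with constant true scores. ∎

Establishing one factor thus takes as many waves as establishing at most two, and each further factor takes one more wave.

## 5. Example: Anxiety and Depression

VanderWeele and Batty (2023) observe that the apparent unity of anxiety and depression scales may reflect mutual causation. A stationary version of their example is

$$d\eta^t=\begin{pmatrix}-1&\gamma\\ \gamma&-1\end{pmatrix}\eta^t\,dt+dW^t,\qquad0<\gamma<1.$$

The factors have cross-sectional correlation $\gamma$, so at one wave they become nearly collinear as $\gamma$ approaches 1.

Let $i$ be an anxiety item and $j$ a depression item, each with a nonzero slope in its own factor and satisfying the conditions of Section 3. Then $\Gamma_{ij}=0$ and $\Gamma_{ii}\Gamma_{jj}>0$. By the proof of Corollary 1,

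$$\frac{ER_iR_j}{EQ_iQ_j}\ \longrightarrow\ \frac{E\Gamma_{ij}^2}{E\Gamma_{ii}\Gamma_{jj}+4E\Gamma_{ij}^2}=0$$

as $h\downarrow0$, for every $\gamma$. If both items instead measure one distress factor, then $\Gamma_{ij}^2=\Gamma_{ii}\Gamma_{jj}$ and the limit is exactly $1/5$. Neither value depends on the shapes of the response functions or on how they vary between persons. Whenever the limiting denominator is positive, the limit lies in $[0,1/5]$. It equals $1/5$ only if the pair of items has dimension at most one for almost everyone.

## 6. Some Generalizations

Some variation in the dates of the waves is unavoidable in the nonlinear model. Fix one schedule $t_0,\ldots,t_n$ of any length, and a population with binary items whose true scores are bounded away from 0 and 1. Take a smooth partition of unity $\psi_0,\ldots,\psi_n$ with $\psi_a(t_a)=1$. Add to $X_i^s$ the process $\epsilon\sum_a\psi_a(s)\cos(\theta_{ia}+W_{ia}^s)$, built from new independent uniform phases and Brownian motions. At the scheduled times the added terms are independent with mean zero, so (1) is unchanged. Yet $\Gamma$ gains a positive definite diagonal term, and the dimension becomes $p$.

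The waves need not, however, be close together. For continuous-time versions of the dynamics of VanderWeele and Batty (2023), variation within any window is enough.

**Theorem 5** *Consider populations in the nonlinear model for which $f$ is time-invariant with values in $[0,1]^p$, and*

$$d\eta^s=B\eta^s\,ds+e^{-\delta s}\sigma\,dW^s.$$

*Suppose that the person-specific parameters $(B,\sigma,\delta)$ lie in a compact set on which $\sigma$ is invertible, and that $E\exp(c|\eta^t|^2)<\infty$ for some $c>0$. If $n\ge3$, the response distributions on the schedules (2), for $h$ in any nonempty open subinterval of $(0,\infty)$, determine $\Delta_d$ for all $d\le\min(n,p)$.*

**Proof**. Let $F(h)$ be the expectation of $S_d$ with true scores in place of responses. It is the expectation of a bounded function of $(f,\eta^{t_0},\ldots,\eta^{t_n})$, and this function does not depend on $h$. Given $\mathcal F_t$, the vector $(\eta^{t_1},\ldots,\eta^{t_n})$ is normal with mean $M(h)\eta^t$ and covariance $V(h)$. These matrices are entire in $h$ and jointly continuous in $h$ and the parameters, and $V(h)$ is positive definite for $h>0$.

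Fix $h_0>0$. On a small complex disc about $h_0$, compactness makes the real part of $V(h)^{-1}$ uniformly positive definite and $M(h)-M(h_0)$ uniformly small. The conditional density at $y$ is then holomorphic in $h$, with modulus at most

$$C\exp\{-c_0|y-M(h_0)\eta^t|^2+c|\eta^t|^2\}$$

for constants $C,c_0>0$. This bound is integrable over $y$ and over persons, so $F$ is real analytic on $(0,\infty)$. By (1), it is known on the given interval, and hence everywhere. Theorem 2 gives $\Delta_d=\lim_{h\downarrow0}h^{-d}F(h)$. ∎

In this class, four interviews whose common spacing varies between eleven and thirteen months identify unidimensionality. Independence of the errors is then needed only at those spacings.

Further structure reduces the number of waves. Suppose that each item measures one factor, $X_i^t=f_i(t,\eta_{c(i)}^t)$, with an unknown assignment $c$ common to all persons. Let the slopes $f_i'$ be positive and let $\Omega=\sigma^t(\sigma^t)'$ be nonsingular. Then $\Gamma_{ij}=f_i'f_j'\,\Omega_{c(i)c(j)}$, so the limit (5) vanishes exactly when $c(i)=c(j)$. Four waves therefore recover the grouping of the items, however many factors there are.

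If $\Omega$ is also diagonal, so that the shocks to different factors are uncorrelated, two waves are enough. By (1) and (4), for $i\ne j$,

$$h^{-1}E\{(Y_i^{t+h}-Y_i^t)(Y_j^{t+h}-Y_j^t)\}\to E\Gamma_{ij},$$

which is positive exactly when $c(i)=c(j)$. Two waves also suffice when the loadings are linear, time-invariant, of full column rank and common to everyone. By continuity they determine all of $E\Gamma=\Lambda(E\Omega)\Lambda'$, whose rank is the number of factors. These two elementary cases amount to the familiar factor analysis of change scores. They support the two-wave suggestion of VanderWeele and Batty (2023), and Corollary 2 gives the cost of doing without such restrictions.

## 7. Discussion

Causal effects need not leave dimension indeterminate. In both models studied here, four waves with variable dates can confirm or refute within-person unidimensionality, with no specification of the causal effects and no assumption that people are alike. In both, three waves can be exactly misleading. A claim of unidimensionality from three or fewer waves therefore rests, in general, on further assumptions.

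The results have four limitations. First, they concern identification. The estimator in Section 3 may need very large samples, and the continuation in Theorem 5 may be unstable. We have not determined optimal rates or spacings.

Second, the errors must be conditionally independent across waves. Stable item-specific traits are allowed, since they are part of the true scores, but recall of earlier answers is not.

Third, the dimension is that of change within persons. A trait that never changes is not counted. In the nonlinear model, neither is a factor that receives no shocks of its own. In particular, nothing here recovers the factors in the exact limit considered by VanderWeele and Batty (2023), where the shocks have ceased.

Fourth, the lower bounds are worst-case statements. Fewer waves may refute a hypothesis in a particular population. Theorems 1 and 4 use binary items, and Theorem 3 uses non-monotone response functions, with the larger dimension present in only part of the population. For the nonlinear model with $m\ge2$, we do not know whether requiring common monotone response functions lowers the number of waves.
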